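# Optimal Bandwidth Selection at Every Confidence Level and under Corruption of the Sample

Claude

*Autonomous unpublished manuscript*

This paper determines, up to constant factors, how accurately the MISE-optimal bandwidth of a kernel density estimator can be selected when the failure probability $\delta\le1/8$ may be exponentially small and any $k$ of the $n$ observations may be replaced. The kernel is smooth and nonnegative, and the optimum lies in a known range of order $n^{-1/5}$. The density has Hölder smoothness $2+\nu$, $\nu>0$, in both the supremum norm and $L^2$, with a known and sufficiently large bound. The best relative error depends on $\delta$ and $k$ only through $\{\log(1/\delta)/n\}^{1/2}+k/n$, and it has four regimes. For known $\nu$, one selector attains it for all $\delta$ and $k$. For $\nu>2$, a suitably tuned selector also attains the Fan–Marron constant for moderate deviations of larger order than $n^{-\min(1/2,\,2\nu/9)}$.

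KEY WORDS: adversarial corruption, bandwidth selection, kernel density estimation, minimax quantiles, moderate deviations, plug-in method

## 1. Introduction

A data-driven bandwidth is commonly judged by its relative distance from the minimizer of the mean integrated squared error (MISE). Park and Marron (1988) compared several selectors in this way, for densities of Hölder smoothness $2+\nu$. Their main result, Theorem 3.3, gives the plug-in bandwidth a relative error $O_p(n^{-2\nu/13})$ for $\nu\le2$, and a normal limit at rate $n^{-4/13}$ for $\nu>2$. Cross-validation has the rate $n^{-1/10}$ (Hall and Marron 1987). Park and Marron interpreted the contrast as a trade-off between efficiency and robustness.

These rates were soon improved. Sheather and Jones (1991) reached $n^{-5/14}$. Hall, Sheather, Jones and Marron (1991), Jones, Marron and Park (1991) and Chiu (1991) reached $n^{-1/2}$ for sufficiently smooth densities. Hall and Marron (1991) proved lower bounds, and Fan and Marron (1992) found the best constant. The underlying problem of estimating $\int(f'')^2$ has exponent $\min\{1/2,4\nu/(4\nu+9)\}$ (Bickel and Ritov 1988). For adaptive estimation of such functionals see Wu (1995), Laurent and Massart (2000) and Cai and Low (2006). Kabgani and Lotfian (2026) give a recent consistency result for plug-in rules under weak differentiability.

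These optimality results describe typical errors on clean samples. They do not say how rare a large error can be made, or how many bad observations can be tolerated. Section 4 shows that the plug-in rule is far from the best possible in both respects. The main point of this paper is to answer both questions, with matching upper and lower bounds at every smoothness. We know of no earlier answer to either for bandwidth selection. Three consequences are:

* The rates of Park and Marron can be kept with exponentially small failure probability and many more than $n^{1/2}$ corrupted observations.
* Their condition $\nu>2$ suffices for full efficiency in the sense of moderate deviations, although uniform root-$n$ convergence needs $\nu\ge9/4$.
* At high confidence, the trade-off they observed among particular selectors binds every selector.

We add a tail condition to their assumptions, and our selectors use a bound on the Hölder constant.

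The closest work in method concerns testing a discrete distribution, at high confidence (Diakonikolas, Gouleakis, Peebles and Price 2018) and under manipulation of the sample (Acharya, Sun and Zhang 2021). The use of statistics with small bounded differences, and of couplings for lower bounds, comes from there. Two of our four regimes correspond to separation rates in those problems. Bandwidth selection needs more than a test: the bounded statistic must be nearly unbiased under noise of unknown, varying size. This is achieved by the product (2.8) below. Our criterion is a minimax quantile, as in Ma, Verchand and Samworth (2024).

Section 2 defines the selectors and Section 3 states the results. Section 4 treats the normal density. Proofs are in Section 5.

## 2. Selection methods

Let $X=(X_1,\dots,X_n)$ be a random sample from a density $f$, and let $\hat f_h(x)=n^{-1}\sum_iK_h(x-X_i)$, where $K_h=K(\cdot/h)/h$. Write $R(g)=\int g^2$, $\sigma_K^2=\int x^2K(x)dx$ and $\phi_g(t)=\int e^{\mathrm itx}g(x)dx$. Let $h_f$ be any global minimizer of $\mathrm{MISE}(h)=E\int(\hat f_h-f)^2$. We assume that

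$$K\text{ is a symmetric }C^4\text{ probability density with }\int(1+x^4)|K^{(i)}(x)|dx<\infty,\quad 0\le i\le4.\tag{2.1}$$

As in Park and Marron (1988), the search is made over a range

$$\mathcal B_n=[\underline Bn^{-1/5},\overline Bn^{-1/5}],\qquad \overline B>4\underline B>0.\tag{2.2}$$

Write $\nu=\ell+\zeta$, with $\ell$ an integer and $\zeta\in(0,1]$, and put $s=2+\nu$. Let $\mathcal G_\nu$ be the set of functions $g\in C^{2+\ell}(\mathbb R)$ such that, for $p=2$ and $p=\infty$,

$$\|g^{(i)}\|_p\le M\quad(0\le i\le2+\ell),\qquad \|g^{(2+\ell)}(\cdot+y)-g^{(2+\ell)}\|_p\le M|y|^\zeta\quad(|y|\le1).\tag{2.3}$$

The case $p=2$ is the added tail condition. For bounded support it follows from the case $p=\infty$, with a larger $M$. Finite normal mixtures also satisfy it. Let $\mathcal F_\nu$ consist of the densities $f\in\mathcal G_\nu$ for which

$$C_0(f)=\{R(K)/(\sigma_K^4R(f''))\}^{1/5}\in[2\underline B,\overline B/2].$$

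These classes decrease as $\nu$ increases.

With $\kappa=\phi_K$, Parseval's identity gives

$$\mathrm{MISE}(h)=\frac{R(K)}{nh}+\frac1{2\pi}\int\Big[\{1-\kappa(ht)\}^2-\frac{\kappa(ht)^2}n\Big]|\phi_f(t)|^2dt.\tag{2.4}$$

Define $m(u)=-2u^{-3}\kappa'(u)\{1-\kappa(u)\}$, with $m(0)=\sigma_K^4$, and

$$Q_h(f,g)=\frac1{2\pi}\int t^4m(ht)\phi_f(t)\overline{\phi_g(t)}\,dt,\qquad Q_h(f)=Q_h(f,f).$$

Up to a negligible term, $h_f$ solves $Q_h(f)=R(K)/(nh^5)$. We therefore seek an estimate of $Q_h(f)$ that no single observation can move far.

The construction is given for $\nu_0\le\nu\le3$, where $\nu_0>0$ is fixed. Smoother densities are treated as members of $\mathcal F_3$. The tuning parameter is a cutoff frequency $D$, called *admissible* if $D_0\le D\le n^{2/(4\nu+9)}$. Set

$$D_1=\min(D,n^{1/5}),\qquad b=\min(D^4,n/D)\,D^{-2s},\qquad \Lambda=D_1^{9/2}n^{-1/2}+D_1^{(2-\nu)_+}.\tag{2.5}$$

Let $J$, $J_1$ and $J_0$ be the integer parts of the base 2 logarithms of $D$, $D_1$ and $\min\{D,(nb)^{1/5}\}$. Put

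$$w_j=\min(2^{4j},n2^{-j}),\qquad \lambda_j=A_0\,2^{4(J_1-j)_+}(2^j/n)^{1/2}.$$

The large constants $D_0$ and $A_0$ are fixed in the proof of Lemma 5.2.

Choose a real, even, smooth $\Psi$, supported in $\{1/2\le|t|\le2\}$, with $\sum_{j\in\mathbb Z}\Psi(2^{-j}t)^2=1$ for $t\ne0$. Put $\Phi(t)=1-\sum_{j\ge1}\Psi(2^{-j}t)^2$. Let $H_h$, $\psi_j$ and $\xi_{j,h}$ have the Fourier transforms

$$t^4m(ht)\Phi(2^{-J_0}t),\qquad\Psi(2^{-j}t),\qquad w_j^{-1}t^4m(ht)\Psi(2^{-j}t).$$

With $Q_h^0(g)=\int g\,(H_h*g)$, we have

$$Q_h(f)=Q_h^0(f)+\sum_{j>J_0}w_j\int(f*\psi_j)(f*\xi_{j,h}).\tag{2.6}$$

The first term is estimated through the variational form of a square:

$$T_0(h)=\sup_{g\in\mathcal G_\nu}\Big\{\frac2n\sum_{i=1}^n(H_h*g)(X_i)-Q_h^0(g)\Big\}.\tag{2.7}$$

For the other terms, split the indices into fixed sets $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let $q=\max(4,\lceil1/\nu_0\rceil)$. Let $\alpha_1,\dots,\alpha_q$ solve the Vandermonde system $\sum_l\alpha_ll=1$, $\sum_l\alpha_ll^{2r-1}=0$ for $2\le r\le q$. Let $\Pi$ be the nearest-point projection of $\mathbb C$ onto the disc of radius 2 about the origin. The convolution $f*\xi$ is estimated by

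$$U(x;\xi,\lambda,I)=\lambda\sum_{l=1}^q\alpha_l\,\mathrm{Im}\,\Pi\Big(\prod_{r\in I}\Big\{1+\frac{\mathrm i\,l\,\xi(x-X_r)}{|I|\lambda}\Big\}\Big).\tag{2.8}$$

Products of this kind are familiar from central limit theory (McLeish 1974). Their merit here is that they stay bounded with overwhelming probability, while their expectation depends on $f$ only through $(f*\xi)(x)$. The weights $\alpha_l$ remove the leading nonlinear terms, as in Richardson extrapolation. Now put

$$\hat Q(h)=T_0(h)+\sum_{J_0<j\le J}w_j\int U(x;\psi_j,\lambda_j,I_1)\,U(x;\xi_{j,h},\lambda_j,I_2)\,dx.\tag{2.9}$$

To avoid a choice among multiple roots, define $\hat h_D\in\mathcal B_n$ by

$$\log\hat h_D=\log(\underline Bn^{-1/5})+\mathrm{Leb}\{z:e^z\in\mathcal B_n,\ \hat\Gamma(z)<0\},\qquad\hat\Gamma(z)=\hat Q(e^z)-\frac{R(K)}{ne^{5z}}.\tag{2.10}$$

If $\hat\Gamma$ changes sign once, from negative to positive, then $\log\hat h_D$ is the point where it does so.

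## 3. Rates of convergence

A selector is any Borel function $\hat h$ of the sample. For an integer $0\le k\le n$, its error is

$$\mathcal E_k(\hat h)=\sup_Y|\hat h(Y)/h_f-1|,$$

where $Y$ ranges over all vectors that differ from $X$ in at most $k$ places. Thus the replacements may be chosen after seeing the data, and $\mathcal E_0$ is the usual relative error. For $0<\eta\le1$ define

$$\rho_\nu(\eta)=\max\Big[\eta,\ \min\Big\{\eta n^{2/5},\ \max\big((\eta n^{-1/2})^{4\nu/(4\nu+9)},\ \eta^{2\nu/(\nu+2)}\big)\Big\}\Big].$$

The standing assumptions are collected in

**Condition C:** (2.1) and (2.2) hold, $\nu\ge\nu_0$ for some $\nu_0\in(0,3]$, and $n\ge n_0$. Selectors may depend on $K,M,\underline B,\overline B$ and $\nu_0$.

The positive constants $c,C,n_0$ depend only on these quantities and $\Psi$, and in lower bounds also on $\nu$. The constant $M_0$ depends only on $K,\underline B,\overline B$ and $\nu$.

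**Theorem 3.1** Under condition C, for $0<\delta\le1/8$ and $0\le k\le n$, put

$$\eta=\min\Big[1,\ \Big\{\frac{\log(1/\delta)}n\Big\}^{1/2}+\frac kn\Big].$$

(a) There is a selector $\hat h$, depending on $\nu$ but not on $\delta$ or $k$, such that for all $\delta$ and $k$,

$$\sup_{f\in\mathcal F_\nu}P_f\{\mathcal E_k(\hat h)>C\rho_\nu(\eta)\}\le\delta.$$

(b) If $M\ge M_0$, every selector $\tilde h$, even one depending on $\nu$, $\delta$ and $k$, satisfies

$$\sup_{f\in\mathcal F_\nu}P_f\{\mathcal E_k(\tilde h)>c\rho_\nu(\eta)\}>\delta.$$

Remark 3.1: For fixed $\delta$ and $k=0$, the exponent of the rate is $1/10$ for $\nu\le1/4$, $4\nu/(4\nu+9)$ for $1/4\le\nu\le9/4$, and $1/2$ beyond. These are the classical exponents of Section 1, and no novelty is claimed for that case. The theorem shows that at every smoothness they survive $k$ replacements if and only if $k=O(n^{1/2})$.

Remark 3.2: Put $\bar\nu=\min(\nu,2)$. Park and Marron's rate is $n^{-2\bar\nu/13}$. Part (a) gives this rate with $\delta=\exp\{-n^{(9-2\bar\nu)/13}\}$ and any $k\le n^{(11-\bar\nu)/13}$. For $\nu\ge2$, the error is thus $O(n^{-4/13})$ with probability at least $1-\exp(-n^{5/13})$, even after $n^{9/13}$ replacements.

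Remark 3.3: The upper bounds carry over to MISE. Integrating (5.9) below and using Lemma 5.1 gives, for $h\in\mathcal B_n$,

$$\mathrm{MISE}(h)/\mathrm{MISE}(h_f)-1\le C\{(h/h_f-1)^2+n^{-6/5}\}.$$

If $\delta$ and $k$ are specified, knowledge of $\nu$ can be dropped.

**Theorem 3.2** Under condition C, let $\delta,k,\eta$ be as in Theorem 3.1, and put $\tilde\eta=\min\{1,\eta+(n^{-1}\log\log n)^{1/2}\}$. There is a selector $\hat h$, depending on $\delta$ and $k$, such that for all $\nu\ge\nu_0$,

$$\sup_{f\in\mathcal F_\nu}P_f\{\mathcal E_k(\hat h)>C\rho_\nu(\tilde\eta)\}\le\delta.$$

Remark 3.4: This adaptation costs only a constant factor once $\delta\le1/\log n$ or $k\ge(n\log\log n)^{1/2}$.

For $\nu>2$ exact constants are available. The variance bound of Fan and Marron (1992) is

$$\sigma_f^2=\frac4{25}\Big\{\frac{\int(f^{(4)})^2f}{R(f'')^2}-1\Big\}.$$

**Theorem 3.3** Under condition C, let $2<\nu\le3$ and fix $f\in\mathcal F_\nu$. Let $D=D_n$ be admissible, with $D\to\infty$ and $D=o(n^{1/9})$. Let $x_n>0$ satisfy $x_n\to0$ and $nx_n^2\to\infty$.

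(a) If $D^{-2\nu}+k/n=o(x_n)$, then

$$(nx_n^2)^{-1}\log P_f\{\mathcal E_k(\hat h_D)>x_n\}\to-1/(2\sigma_f^2).$$

(b) Suppose $f$ satisfies (2.3) with a constant smaller than $M$, and $2\underline B<C_0(f)<\overline B/2$. Let $\tilde h$ be any selector with $\sup_{g\in\mathcal F_\nu}P_g\{\mathcal E_0(\tilde h)>\epsilon x_n\}\to0$ for every $\epsilon>0$, a property that $\hat h_D$ has in (a). Then

$$\liminf\,(nx_n^2)^{-1}\log P_f\{\mathcal E_0(\tilde h)>x_n\}\ge-1/(2\sigma_f^2).$$

(c) If $\nu>9/4$, $D=n^{2/(4\nu+9)}$, and the random vector $Y$ differs from $X$ in at most $k=o(n^{1/2})$ places, then

$$n^{1/2}\{\hat h_D(Y)/h_f-1\}\xrightarrow{d}N(0,\sigma_f^2).$$

Remark 3.5: For $\nu>9/4$, the selector in (c) satisfies (a) for every such sequence $x_n$ with $k=o(nx_n)$. For $2<\nu\le9/4$, a suitable $D$ exists whenever $x_nn^{2\nu/9}\to\infty$. Part (b) is a moderate deviation form of the bound of Bahadur (1960).

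The last result makes the trade-off between efficiency and robustness precise.

**Theorem 3.4** Under condition C, let $M\ge M_0$. There is an infinitely differentiable $f_0\in\mathcal F_\nu$, not depending on $n$ or $\nu$, with the following property. If $(2/n)^{1/2}\le\eta\le1$ and $0<x\le c\rho_\nu(\eta)$, then for every selector,

$$P_{f_0}\{\mathcal E_0(\tilde h)>x\}\le e^{-n\eta^2}\quad\text{implies}\quad\sup_{f\in\mathcal F_\nu}P_f\{\mathcal E_0(\tilde h)>x\}>1/2.$$

Remark 3.6: Let $x_n\to0$ and $nx_n^2\to\infty$. Suppose that $\nu<2$, or that $x_n=o(n^{-2\nu/9})$. Then $\rho_\nu(\epsilon x_n)/x_n\to\infty$ for each $\epsilon>0$. Hence a selector that has accuracy $x_n$ with probability at least $1/2$ throughout $\mathcal F_\nu$ has error probability $\exp\{-o(nx_n^2)\}$ at $f_0$. So neither the threshold $\nu=2$ nor the threshold $n^{-2\nu/9}$ can be lowered. The constants at these thresholds are not determined here.

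Remark 3.7: Take $\eta$ small and fixed in Theorem 3.4. It follows that a selector with the property in Theorem 3.1(a) for $\nu=3$ is not uniformly consistent on $\mathcal F_\nu$ for any $\nu<2$, when $M$ is large. One can adapt to the confidence level or to the smoothness, but not to both.

## 4. Normal example

Let $f$ and $K$ be standard normal, with $M,\underline B,\overline B$ chosen so that $f\in\mathcal F_3$. Then

$$\sigma_f^2=\frac4{25}\Big(\frac{4864}{243\sqrt3}-1\Big)\approx1.689.$$

Take $\nu=3$ and $D=n^{2/21}$. By Lemma 5.3, $\hat h_D$ is consistent under any $o(n)$ replacements, and $P\{\mathcal E_0(\hat h_D)>1/3\}\le e^{-cn}$.

The plug-in bandwidth $\hat h_{PI}$ solves $nh^5\sigma_K^4R(\hat f''_{a(h)})=R(K)$ over $\mathcal B_n$, and defaults to an endpoint when there is no root. Its pilot $a(h)$ is of order $n^{-2/13}$. We take the interquartile range as the scale estimate in the pilot.

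Suppose that $X_1,\dots,X_k$ lie in $[0,1/n]$, with $k=o(n)$. Their contribution to $\hat f_a''$ has $L^2$ norm at least $c(k/n)a^{-5/2}$. The norm of the remaining contribution decreases in $a$ and has mean square $O(1+n^{-1}a^{-5})$, so it is $O_p(1)$ uniformly over the pilots. If $k$ is a large multiple of $n^{8/13}$, there is therefore no root, with conditional probability at least $1/2$.

Thus $O(n^{8/13})$ replacements make $\hat h_{PI}$ inconsistent. The same configuration arises in a clean sample with probability at least $(c/n)^k$, so

$$P\{\mathcal E_0(\hat h_{PI})>1/3\}\ge\exp(-Cn^{8/13}\log n).$$

These are large sample comparisons. No attempt has been made to tune $\hat h_D$ for small samples.

## 5. Proofs

Say that a statistic has *differences* $\beta$ if replacing one observation always changes it by at most $\beta$. We use two published inequalities; see also Boucheron, Lugosi and Massart (2013, Chapters 6 and 8).

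* McDiarmid (1989): a statistic $F$ of $n$ independent variables, with differences $\beta$, satisfies $P(|F-EF|>t)\le2\exp\{-2t^2/(n\beta^2)\}$.
* Marton (1986): if $P$ is a product law on $\mathbb R^n$ and $\bar P$ is any law, there is a coupling $X\sim P$, $Y\sim\bar P$ with $E\,\#\{i:X_i\ne Y_i\}\le\{n\,\mathrm{KL}(\bar P\|P)/2\}^{1/2}$.

Write $z_f=\log h_f$ and $\Gamma_f(z)=Q_{e^z}(f)-R(K)/(ne^{5z})$. Throughout, $h=e^z$ ranges over $\mathcal B_n$ unless stated otherwise. On this range relative and logarithmic errors are comparable. Note also that $\rho_\nu(\eta)$ is nondecreasing in $\eta$, that $\rho_\nu(\eta)/\eta$ is nonincreasing, and that $\rho_\nu(\eta)=\eta$ for $\nu\ge9/4$ and $\eta\ge n^{-1/2}$.

The theorems rest on five lemmas, which are proved afterwards.

**Lemma 5.1** Uniformly over $f\in\mathcal F_{\nu_0}$ and $h\in\mathcal B_n$,

$$n^{1/5}h_f-C_0(f)\to0,\qquad\Gamma_f(z_f)=O(n^{-3/5}),\qquad\Gamma_f'(z)=5R(K)/(nh^5)+o(1).$$

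In particular, $h_f\in\mathcal B_n$ and $c\le\Gamma_f'\le C$ for $n\ge n_0$.

**Lemma 5.2** Let $\nu_0\le\nu\le3$, let $D$ be admissible and let $f\in\mathcal F_\nu$. Then $\hat Q(h)$ has differences $C\Lambda/n$, and $|E\hat Q(h)-Q_h(f)|\le Cb$.

**Lemma 5.3** In the same setting, for all $L\ge1$ and all $k$,

$$P_f\Big[\sup_Y|\log\hat h_D(Y)-z_f|>C\big\{b+\Lambda\big((L/n)^{1/2}+k/n\big)\big\}\Big]\le e^{-L}.$$

**Lemma 5.4** There is a smooth density $f_0$, belonging to $\mathcal F_\nu$ when $M\ge M_0$, with the following property. For such $M$ and $(2/n)^{1/2}\le\eta\le1$, there is a finite mixture $\bar P$ of laws $P_f$, with $f\in\mathcal F_\nu$ and $z_{f_0}-z_f\ge c\rho_\nu(\eta)$, such that

$$E_{f_0}(d\bar P/dP_{f_0})^2\le e^{n\eta^2/4}.$$

**Lemma 5.5** In the setting of Theorem 3.3, put

$$S=n^{-1}\sum_if^{(4)}(X_i)-R(f''),\qquad\Delta(h)=\hat Q(h)-Q_h(f)-2\sigma_K^4S.$$

For every $A>0$ there is $c_A>0$ such that, for large $n$, all $h\in\mathcal B_n$ and all $t>0$,

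$$P\{|\Delta(h)|>Cb+t\}\le6e^{-Ant^2}+e^{-c_An}.$$

**Proof of Theorem 3.1(a):** We may assume $\nu\le3$. For $n^{-1/2}\le\eta\le1$ let

$$D=D(\eta)=\min\{(n^{1/2}/\eta)^{2/(4\nu+9)},\ \eta^{-1/s}\}.$$

Then $\eta D^2\le1$, and

$$D^{-2s}=\max\{\eta(D/n)^{1/2},\eta^2\},\qquad\rho_\nu(\eta)=\max\{\eta,\min(\eta n^{2/5},D^{-2\nu})\}.\tag{5.1}$$

This $D$ is admissible when $\eta$ is at most a small constant $\eta_0$.

If $D\le n^{1/5}$, then (5.1) gives

$$b=D^{-2\nu}=\max(\eta D^{9/2}n^{-1/2},\eta^2D^4)\le\eta n^{2/5}.$$

Since $\eta\le D^{-s}$, it also gives $\Lambda\eta\le2b+\eta$. If $D>n^{1/5}$, then $D^{-2\nu}\ge\eta n^{2/5}$, $\Lambda\le2n^{2/5}$, and

$$b=\max\{\eta(n/D)^{1/2},\eta^2n/D\}\le\eta n^{2/5}.$$

In both cases

$$b+\Lambda\eta\le4\rho_\nu(\eta).\tag{5.2}$$

We combine selectors by intersecting confidence intervals, following Lepski (1990) and Devroye, Lerasle, Lugosi and Oliveira (2016). Suppose we have finitely many selectors $\hat h_i\in\mathcal B_n$ and radii $r_1\le r_2\le\cdots$. Find the least $i$ for which $\log\mathcal B_n$ and all the intervals $[\log\hat h_{i'}-r_{i'},\log\hat h_{i'}+r_{i'}]$, $i'\ge i$, have a common point. Let $\log\hat h$ be the least such point. For any $i$, if all intervals with index at least $i$ contain $z_f$, then

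$$|\log\hat h-z_f|\le2r_i.\tag{5.3}$$

Apply this with $\eta_i=2^in^{-1/2}\le\eta_0$ for $i\ge1$, $\hat h_i=\hat h_{D(\eta_i)}$ and $r_i=C\rho_\nu(\eta_i)$. By Lemma 5.3 and (5.2), outside an event of probability $e^{-4^i}$, the $i$th interval contains $z_f$ for every $Y$ with at most $n\eta_i$ replacements.

Given $\delta$ and $k$ with $\eta\le\eta_0/4$, choose $i$ with $2\eta\le\eta_i\le4\eta$. Then (5.3) holds for all $Y$ outside an event of probability $\sum_{i'\ge i}e^{-4^{i'}}\le2\delta^4\le\delta$, and $r_i\le C\rho_\nu(\eta)$. For $\eta>\eta_0/4$ the claim is trivial, because $\mathcal E_k(\hat h)\le\overline B/\underline B$. ∎

**Proof of Theorem 3.2:** We may assume $\tilde\eta\le\eta_0$. Take a decreasing grid of smoothness values from 3 to $\nu_0$, with mesh at most $1/\log n$ and at most $4\log n$ points. For each grid value $\nu'$, use the corresponding selector $\hat h_{D(\tilde\eta)}$ with radius $C\rho_{\nu'}(\tilde\eta)$. These radii are nondecreasing along the grid. Combine the selectors as above.

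Let $L=\log(4\delta^{-1}\log n)$, so that $(L/n)^{1/2}+k/n\le2\tilde\eta$. The classes are nested. By Lemma 5.3 and (5.2), with probability at least $1-\delta$, all intervals with $\nu'\le\nu$ contain $z_f$ for all $Y$. Apply (5.3) at the largest such $\nu'$. Changing the smoothness by at most $1/\log n$ changes $\rho_\nu(\tilde\eta)$ by a bounded factor, and $\rho_\nu(\tilde\eta)$ is constant for $\nu\ge3$. ∎

**Proof of Theorems 3.4 and 3.1(b):** Take $\bar P$ from Lemma 5.4, and let $\mathcal A$ be the set of samples on which $|\tilde h/h_{f_0}-1|>x$. Let $x\le c\rho_\nu(\eta)$ with $c$ small. Off $\mathcal A$, we then have $|\tilde h/h_f-1|>x$ for every $f$ in the mixture. Hence

$$\sup_fP_f\{\mathcal E_0(\tilde h)>x\}\ge1-\bar P(\mathcal A).\tag{5.4}$$

If $P_{f_0}(\mathcal A)\le e^{-n\eta^2}$, the Cauchy–Schwarz inequality gives $\bar P(\mathcal A)\le e^{-3n\eta^2/8}\le e^{-3/4}<1/2$. This proves Theorem 3.4.

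For Theorem 3.1(b), put $\eta'=\min[1,\{\log(1/\delta)/n\}^{1/2}]\ge(2/n)^{1/2}$. If $\eta'\ge k/n$, apply Theorem 3.4 at $\eta'\ge\eta/2$, and use $\mathcal E_k\ge\mathcal E_0$.

Otherwise apply Lemma 5.4 at $k/n\ge\eta/2$. Then $\mathrm{KL}(\bar P\|P_{f_0})\le k^2/(4n)$. By Marton's and Markov's inequalities, there is a coupling in which $X\sim P_{f_0}$ and $Y\sim\bar P$ differ in more than $k$ places with probability at most $8^{-1/2}$. If the left side of (5.4) exceeds $\delta$, we are done. If not, $\bar P(\mathcal A)\ge1-\delta$, and so

$$P_{f_0}\{\mathcal E_k(\tilde h)>x\}\ge1-\delta-8^{-1/2}>\delta.\qquad∎$$

**Proof of Theorem 3.3:** First, $\sigma_f>0$. Otherwise the continuous function $f^{(4)}$ would equal $R(f'')>0$ on $\{f>0\}$ and vanish off the closure of that set. It would then be a nonzero constant, contrary to $f^{(4)}\in L^2$.

Here $b=D^{-2\nu}$, and $\Lambda\le2$ for large $n$. Let $x\to0$ with $nx^2\ge1$ and $b+k/n=o(x)$. We claim that for all $\epsilon,A>0$ and large $n$,

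$$P\Big\{\sup_Y\Big|\frac{\hat h_D(Y)}{h_f}-1+\frac{2S}{5R(f'')}\Big|>3\epsilon x\Big\}\le e^{-Anx^2}.\tag{5.5}$$

Since $f^{(4)}$ is bounded, we can choose $T$ with $P(|S|>Tx)\le e^{-Anx^2}/2$. Work on the event $|S|\le Tx$, and put $z^*=z_f-2S/\{5R(f'')\}$. Lemma 5.1 gives $\Gamma_f(z^*)=-2\sigma_K^4S+o(x)$. So the score computed from any $Y$ is

$$\hat\Gamma(z)=\Gamma_f(z)-\Gamma_f(z^*)+\Delta(e^z)+o(x),$$

uniformly in $z$ and $Y$, with $\Delta$ computed from $X$.

Suppose that $|z-z^*|>\epsilon x$ and $(z-z^*)\hat\Gamma(z)\le0$. Then

$$|\Delta(e^z)|\ge c'\max(x,|z-z_f|),\tag{5.6}$$

where $c'>0$ depends on $\epsilon$ and $T$. By Lemma 5.5 and Fubini's theorem, for any $A'\ge1$ the set of $z$ satisfying (5.6) has expected measure at most $Cxe^{-A'nx^2}+Ce^{-c''n}$, with $c''>0$. Take $A'$ large. By Markov's inequality, this measure exceeds $\epsilon x$ with probability at most $e^{-Anx^2}/2$. When it does not, (2.10) gives $|\log\hat h_D(Y)-z^*|\le2\epsilon x$ for all $Y$. This proves (5.5).

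The variable $2S/\{5R(f'')\}$ is an average of bounded, centered, independent and identically distributed variables of variance $\sigma_f^2$. Part (c) follows from (5.5) with $x=n^{-1/2}$ and the central limit theorem. By Cramér's moderate deviation theorem, for each $u>0$ this average exceeds $ux_n$ in absolute value with probability $\exp\{-(1+o(1))u^2nx_n^2/(2\sigma_f^2)\}$. With (5.5), this gives (a).

In (b), the stated property of $\hat h_D$ follows from Lemma 5.3. For the bound, fix $\epsilon\in(0,1)$. Choose $\tau$, bounded together with all its derivatives, such that

$$\int f\tau=0,\qquad\int f\tau^2=1,\qquad\gamma:=\frac{2\int f\tau f^{(4)}}{5R(f'')}\ge(1-\epsilon)\sigma_f.$$

Let $g=f(1+t\tau)$ with $t=(1+\epsilon)x_n/\gamma$. For large $n$, $g\in\mathcal F_\nu$. Uniformly in $h$,

$$Q_h(g)-Q_h(f)=2t\sigma_K^4\int f\tau f^{(4)}+o(t).$$

Lemma 5.1 then gives $z_g-z_f\sim-(1+\epsilon)x_n$. Hence the event $\mathcal A=\{|\tilde h/h_f-1|>x_n\}$ has $P_g(\mathcal A)\to1$. Finally,

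$$P_g(\mathcal A)\log\{1/P_f(\mathcal A)\}\le\mathrm{KL}(P_g\|P_f)+\log2=(1+o(1))nt^2/2.$$

Let $\epsilon\to0$. ∎

**Proof of Lemma 5.1:** By (2.1), $|\kappa^{(i)}(u)|\le C(1+|u|)^{-4}$ for $i\le4$. Also

$$m(u)=2\int_0^1\kappa''(vu)dv\int_0^1(1-v)\kappa''(vu)dv.$$

So $m$ is even and $C^2$, and

$$|m^{(i)}(u)|\le C(1+|u|)^{-7}\quad(i\le2),\qquad|m(u)-m(0)|+|um'(u)|\le C\min(1,u^2).\tag{5.7}$$

All moments of $\psi_j$ vanish. Taylor's formula and (2.3) therefore give

$$\|f*\psi_j\|_p\le C2^{-js},\qquad p=2,\infty,\quad j\ge0.\tag{5.8}$$

Hence $\int_{|t|>T}t^4|\phi_f|^2\le CT^{-2\nu_0}$ for $T\ge1$, and $\int t^4\min(1,h^2t^2)|\phi_f|^2\to0$ uniformly in $f$ as $h\to0$. Together with (5.7), this gives the formula for $\Gamma_f'$.

Let $B(h)=(2\pi)^{-1}\int\{1-\kappa(ht)\}^2|\phi_f|^2$ for $h>0$. The same limit shows that $B(h)=h^4\{\sigma_K^4R(f'')/4+o(1)\}$ uniformly as $h\to0$. Since $\{1-\kappa(u)\}^2\asymp\min(1,u^4)$, we have $B(h)\ge cB(h')$ whenever $h\ge h'$. The last part of (2.4) is $O(1/n)$ uniformly in $h>0$. Thus a global minimizer exists for large $n$, it tends to zero, and $n^{1/5}h_f-C_0(f)\to0$ uniformly.

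Differentiating (2.4) and using $|u\kappa'(u)|\le Cu^2$ gives, on $\mathcal B_n$,

$$h^{-3}\mathrm{MISE}'(h)=\Gamma_f(\log h)+O(n^{-1}h^{-2}).\tag{5.9}$$

Put $h=h_f$ to finish the proof. ∎

**Proof of Lemma 5.2:** Admissibility gives $n^{-4/7}\le b\le D^{-2\nu}$ and $1\le2^{J_0}\le D_1$.

*Low frequencies.* For $|t|\le2^{J_0+1}$ we have $|ht|\le2\overline Bb^{1/5}$. Choose $D_0$ so large that $m(ht)\ge m(0)/2$ there. Then $\phi_{H_h}\ge0$.

Let $\mu$ and $\chi_j$ have the transforms $m$ and $\Phi(2^{-j}\cdot)$. By (5.7), $|\mu(x)|\le C/(1+x^2)$. With $\mu_h=\mu(\cdot/h)/h$,

$$H_h*g=\mu_h*(\chi_{J_0}*g)^{(4)}.\tag{5.10}$$

For $\nu>2$ this is bounded uniformly over $g\in\mathcal G_\nu$. For $\nu\le2$, write $(\chi_{J_0}*g)^{(4)}=\chi_{J_0}^{(2-\ell)}*g^{(2+\ell)}$. The first factor integrates to zero, so the convolution is at most $2M\int|\chi_{J_0}^{(2-\ell)}(y)||y|^\zeta dy\le C2^{J_0(2-\nu)}$ in absolute value. Hence $T_0$ has differences $CD_1^{(2-\nu)_+}/n$.

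Write $Zv=n^{-1}\sum_iv(X_i)-\int vf$. Completing the square in (2.7) gives

$$T_0=Q_h^0(f)+2Z(H_h*f)+W,\qquad W=\sup_{g\in\mathcal G_\nu}\{2Z(H_h*(g-f))-Q_h^0(g-f)\}.\tag{5.11}$$

Let $\phi_n$ be the empirical characteristic function. Take $g=f$ for a lower bound, and maximize frequency by frequency for an upper bound. This gives

$$0\le W\le\frac1{2\pi}\int\phi_{H_h}|\phi_n-\phi_f|^2,\qquad EW\le C2^{5J_0}/n\le Cb.\tag{5.12}$$

So the bias of $T_0$ for $Q_h^0(f)$ is at most $Cb$.

*The filters.* Let $\tilde\Psi$ be smooth, even, compactly supported away from zero, and equal to one on the support of $\Psi$. By (5.7), the function $t\mapsto w_j^{-1}2^{4j}t^4m(2^jht)\tilde\Psi(t)$ is bounded with its first two derivatives, uniformly in $j$ and $h$. Thus $\xi_{j,h}$ is the convolution of $\psi_j$ with a function of bounded $L^1$ norm. By (5.8), both $\xi=\psi_j$ and $\xi=\xi_{j,h}$ satisfy

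$$\|\xi\|_1\le C,\qquad\|\xi\|_\infty\le C2^j,\qquad\|f*\xi\|_p\le C2^{-js}\quad(p=2,\infty).\tag{5.13}$$

*Differences of the band terms.* For $v\in\mathbb C$ and real $a$,

$$|\Pi\{v(1+\mathrm ia)\}-\Pi(v)|\le2|a|.$$

If $|v|\le2$, this holds because $\Pi$ is a contraction. If $|v|>2$, both images lie on the circle, at angle $|\arctan a|$.

Hence replacing one observation changes $U=U(\cdot;\xi,\lambda_j,I)$ by at most $C/n$ in $L^1$. Removing all factors in turn shows that $\|U\|_1\le C$, and clearly $\|U\|_\infty\le C\lambda_j$. So the sum in (2.9) has differences

$$\frac Cn\sum_{J_0<j\le J}w_j\lambda_j\le\frac Cn\Big\{\sum_{j\le J_1}2^{4J_1}(2^j/n)^{1/2}+\sum_{J_1<j\le J}(n2^{-j})^{1/2}\Big\}\le\frac CnD_1^{9/2}n^{-1/2}.\tag{5.14}$$

Here the second sum is empty unless $D_1=n^{1/5}$. This proves the first assertion.

*Size of the signal.* Put $\theta_j=2^{-js}/\lambda_j$ for $J_0<j\le J$, so that $\theta_j^2\le C2^{-8(J_1-j)_+}n2^{-(5+2\nu)j}$.

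If $D\le n^{1/5}$, then $J_1=J$ and $2^{5j}>nb=nD^{-2\nu}$. Since $\nu\le3$,

$$\theta_j^2\le C2^{-(8-2\nu)(J-j)}\le C4^{-(J-j)}.$$

If $D>n^{1/5}$, admissibility forces $\nu<1/4$ and $b\ge n^{-1/9}$, and then $\theta_j^2\le Cn^{-2\nu/5}$. Use $q\ge4$ in the first case and $q\ge1/\nu$ in the second. In both,

$$\theta_j\le C,\qquad\sum_{J_0<j\le J}w_j2^{-2js}\theta_j^{2q}\le Cb.\tag{5.15}$$

*Bias of the band terms.* Write $u=f*\xi$, $\lambda=\lambda_j$ and $n'=|I|$. Let $P_l(x)$ be the product in (2.8). By independence,

$$EP_l=\{1+\mathrm ilu/(n'\lambda)\}^{n'}.$$

Expand by the binomial theorem. The weights $\alpha_l$ remove the odd powers from 3 to $2q-1$. Since $|u|/\lambda\le C\theta_j\le C$,

$$\Big|\lambda\sum_l\alpha_l\,\mathrm{Im}\,EP_l-u\Big|\le C\lambda\sum_{r\ge2q+1}\frac{(q|u|/\lambda)^r}{r!}\le C|u|\theta_j^{2q}.$$

To bound the effect of $\Pi$, put

$$V(x)=q^2\sum_{r\in I}\xi(x-X_r)^2/(n'\lambda)^2,\qquad\bar V=EV.$$

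By (5.13), we can fix $A_0$ so that $\bar V\le1/2$ everywhere. Also $\int\bar V\le C$. Each summand of $V$ is at most $C2^j/n\le n^{-1/2}$, because $2^j\le n^{2/9}$. Using $e^y\le1+2y$ on $[0,1]$, we get

$$E(e^{\sqrt nV}-1)\le e^{2\sqrt n\bar V}-1\le2\sqrt n\,\bar Ve^{\sqrt n}.$$

Now $|P_l|\le e^{V/2}$, so $|P_l|>2$ implies $V>4/3$. On that event $e^{V/2}\le C(e^{\sqrt nV}-1)e^{-4\sqrt n/3}$. Therefore

$$E|P_l-\Pi(P_l)|\le C\sqrt n\,e^{-\sqrt n/3}\,\bar V.$$

Since $\lambda\le Cn$ and $\|\bar V\|_2\le C$, it follows that

$$\|EU-u\|_2\le C2^{-js}\theta_j^{2q}+Cn^{-2}.$$

The two halves of the sample are independent. So the $j$th term of (2.9) has bias at most $Cw_j(2^{-2js}\theta_j^{2q}+n^{-2})$ for the $j$th term of (2.6). By (5.15), these biases sum to at most $Cb$. The omitted terms of (2.6) contribute at most $C\sum_{j>J}w_j2^{-2js}\le Cb$. ∎

**Proof of Lemma 5.3:** Let $t=C_1[b+\Lambda\{(L/n)^{1/2}+k/n\}]$ with $C_1$ large. Note that $t\ge C_1n^{-1/2}$. By (2.10),

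$$\log\hat h_D-z_f=\mathrm{Leb}\{z>z_f:\hat\Gamma(z)<0\}-\mathrm{Leb}\{z<z_f:\hat\Gamma(z)\ge0\}.$$

Suppose that for some $Y$, a point $z$ with $|z-z_f|>t$ belongs to either set. By Lemmas 5.1 and 5.2, the statistic computed from the clean sample then satisfies

$$|\hat Q(e^z)-E\hat Q(e^z)|\ge c|z-z_f|-C(b+\Lambda k/n+n^{-3/5})>c|z-z_f|/2.$$

Let $\mathcal N$ be the set of $z$ with $|z-z_f|>t$ for which the left side exceeds $c|z-z_f|/2$. It depends only on $X$. By McDiarmid's inequality,

$$E\,\mathrm{Leb}(\mathcal N)\le4\int_t^\infty e^{-cnv^2/\Lambda^2}dv\le te^{-L}.$$

So $\mathrm{Leb}(\mathcal N)\le t$ with probability at least $1-e^{-L}$. On that event $|\log\hat h_D(Y)-z_f|\le2t$ for all $Y$. ∎

**Proof of Lemma 5.4:** Take a compactly supported $C^\infty$ density $f_0$ that equals a constant $c_0>0$ on an interval $[0,e_0]$. Rescale it so that $2\underline B<C_0(f_0)<\overline B/2$. Choose $M_0$ so that $f_0$ satisfies (2.3) with the constant $M_0-1$.

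It is enough to treat $\eta\le\eta_*$ for a small constant $\eta_*$, since the mixture for $\eta_*$ serves for larger values. Write $\rho=\rho_\nu(\eta)\ge n^{-1/2}$. By Lemma 5.1, the required separation follows from

$$Q_h(f)-Q_h(f_0)\ge c\rho\quad\text{for all }h\in\mathcal B_n.\tag{5.16}$$

Suppose first that $\rho=\eta$. Use the single density $f=f_0[1+c_1\eta\{f_0^{(4)}-R(f_0'')\}]$, with $c_1$ small. It lies in $\mathcal F_\nu$. The left side of (5.16) is

$$2c_1\eta\,[\sigma_K^4\operatorname{var}_{f_0}\{f_0^{(4)}(X_1)\}+o(1)]+O(c_1^2\eta^2).$$

The variance is positive, because $f_0^{(4)}$ vanishes on $[0,e_0]$ and has positive mean. The second moment of the likelihood ratio is at most $(1+Cc_1^2\eta^2)^n\le e^{n\eta^2/4}$.

Suppose now that $\rho>\eta$. Then $\nu<9/4$ and $\rho=\min(\eta n^{2/5},D^{-2\nu})$, with $D=D(\eta)$. We use the standard construction with random signs, as in Bickel and Ritov (1988). Let $\omega=\Omega'$, where $\Omega\ne0$ is smooth and supported inside $(0,e_0)$. For small constants $c_1,c_2$, put

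$$d=\lfloor\min(D,c_2n^{1/5})\rfloor,\qquad a^2=c_1\max\{\eta(d/n)^{1/2},\eta^2\},\qquad v_\varepsilon(x)=a\sum_{i=0}^{d-1}\varepsilon_i\,\omega(dx-ie_0).$$

Let $\bar P$ be the uniform mixture over $f_\varepsilon=f_0+v_\varepsilon$, $\varepsilon\in\{-1,1\}^d$.

By (5.1), $a^2\le c_1d^{-2s}$ and $a^2d^4\ge c\rho$. For $p=2,\infty$ we have $\|v_\varepsilon^{(i)}\|_p\le Cad^i$. The increment of $v_\varepsilon$ in (2.3) is therefore at most $Cad^{2+\ell}\min(1,d|y|)\le Cad^s|y|^\zeta$. Hence $f_\varepsilon\in\mathcal F_\nu$ for small $c_1$.

By (5.7), for small $c_2$,

$$Q_h(v_\varepsilon)\ge\sigma_K^4R(v_\varepsilon'')-Ch^2R(v_\varepsilon''')\ge ca^2d^4.$$

The antiderivative of $v_\varepsilon$ has $L^2$ norm at most $Ca/d$, so $|Q_h(f_0,v_\varepsilon)|\le C\|f_0^{(5)}\|_2\,a/d$. This cross term is negligible when $ad^5$ is large. If $D\le c_2n^{1/5}$, then $ad^5\ge cD^{3-\nu}$, which is large for small $\eta_*$. Otherwise $ad^5\ge cn^{1/2}$. This proves (5.16).

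Finally, with $\varepsilon'$ an independent copy of $\varepsilon$,

$$E_{f_0}\Big(\frac{d\bar P}{dP_{f_0}}\Big)^2=E\Big\{1+\frac{a^2R(\omega)}{c_0d}\sum_i\varepsilon_i\varepsilon_i'\Big\}^n\le\cosh^d(Cna^2/d)\le\exp\{C\min(n^2a^4/d,\ na^2)\}.$$

By the choice of $a$, this is at most $e^{n\eta^2/4}$ for small $c_1$. ∎

**Proof of Lemma 5.5:** By (2.6), (2.9) and (5.11), $\Delta(h)$ is the sum of three terms.

The first is the error of the sum over bands. Its mean is $O(b)$, and by (5.14) it has differences $o(1/n)$.

The second is $2Z(H_h*f-\sigma_K^4f^{(4)})$, which is centered. Here $J_0\to\infty$, $\int\mu=\sigma_K^4$, and $f^{(4)}$ is bounded and uniformly continuous. So (5.10) gives $\|H_h*f-\sigma_K^4f^{(4)}\|_\infty\to0$ uniformly in $h$. This term also has differences $o(1/n)$.

The third is $W$. For $g\in\mathcal G_\nu$ and $0\le i<J_0$, use (5.10), then (2.3), then the Cauchy–Schwarz inequality in the frequency domain. This gives

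$$\|H_h*(g-f)\|_\infty\le C2^{-i(\nu-2)}+C\|\chi_i*(g-f)^{(4)}\|_\infty\le C2^{-i(\nu-2)}+C2^{5i/2}Q_h^0(g-f)^{1/2}.$$

So for each $\epsilon>0$ there is $\epsilon'>0$ such that, for large $n$, $Q_h^0(g-f)\le\epsilon'$ implies $\|H_h*(g-f)\|_\infty\le\epsilon$.

Let $W_1$ be the supremum in (5.11) restricted to $Q_h^0(g-f)\le\epsilon'$. It has differences $4\epsilon/n$, and $0\le EW_1\le Cb$. Let $W_2$ be the unrestricted supremum with $Q_h^0(g-f)$ halved. It has differences $C/n$, and as in (5.12), $EW_2\le Cb\to0$.

If $W_2<\epsilon'/2$, every $g$ excluded from $W_1$ gives a negative value in (5.11), so $W=W_1$. By McDiarmid's inequality this fails with probability at most $e^{-c'n}$, where $c'>0$ depends on $\epsilon$. Now choose $\epsilon$ small in terms of $A$, and apply McDiarmid's inequality at level $t/3$ to the first two terms and to $W_1$. ∎
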